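# Incentivizing Exploration of Niche Arms: A Tight Tradeoff Between Regret and Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Chen, Frazier and Kempe (2018), in which a principal pays myopic agents with private linear preferences over $d$ attributes to explore $N$ arms. Their guarantees require each arm to be the favorite of a fraction $p$ of the agents, and diverge as $p\to0$. We determine what can be guaranteed with no lower bound on $p$.

Suppose that the noise is Gaussian and that the agents' weight vectors have a density on the simplex that is bounded above and below. Write each arm's attribute vector as a *profile* plus a *quality* added to all attributes. Fix pairwise distinct profiles, and take the worst case over qualities. The optimal regret over $T$ rounds with expected payments at most $B$ is then
$$\Theta\big(T^{1/(k+2)}+T/(1+B)^{k+1}\big),$$
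with constants depending on $N$, $d$, the density and the profiles. The integer $k\in\{1,\dots,d-1\}$ is an explicit function of the profiles, and equals $d-1$ for almost all of them. A fixed schedule of coupons for each arm's early users attains the bound. Under the assumptions of Chen et al., with $p>0$ arbitrary, the worst-case tradeoff is $\Theta(T^{1/3}+T/(1+B)^2)$. Policies with their all-or-nothing payment rule have worst-case regret $\Omega(\sqrt T)$.

**Keywords:** Incentivizing Exploration, Multi-Armed Bandits, Lower Bounds

## 1. Introduction

Review platforms list many products that appeal to few people. A restaurant may be the best choice only for diners who care about quiet above all else, and even for them it may win narrowly. A few unlucky reviews make such a product look like nobody's best choice, and it then receives no further reviews. The platform can pay users to keep trying it, but cannot easily tell a product with a small niche from one with none.

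Abstractly, this is a bandit problem in which a *principal* wants exploration, while the arms are pulled by myopic *agents*. One line of work lets the principal control what the agents know (Kremer et al., 2014; Immorlica et al., 2019). Another makes the history public and lets her pay them (Frazier et al., 2014). We work in the second setting. For identical agents, Wang and Huang (2018) prove logarithmic upper and lower bounds on payments. For adversarial preferences that are revealed after each round, Agrawal and Tulabandhula (2020) give $\tilde O(\sqrt T)$ bounds on regret and payments, and ask for lower bounds on payments.

The closest work is that of Chen et al. (2018), whose model we use. They show that hidden heterogeneity makes exploration almost free. If every arm is best for a fraction $p$ of the agents, then payments $O(N^2e^{2/p})$ buy regret $O(Ne^{2/p}+N\log^3T)$. The dependence on $1/p$ becomes polynomial when $p$ is known or preferences are discrete. Conditions that give each arm a substantial share of the population also underlie logarithmic regret in contextual bandits (Goldenshluger and Zeevi, 2009, 2013). Related diversity conditions support greedy algorithms (Kannan et al., 2018; Bastani et al., 2021).

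In this work, we ask how much of the benefit of heterogeneity survives when shares can be arbitrarily small. We find that regret and payments must become polynomial in $T$. Heterogeneity still helps, by lowering the exponents.

In our model, defined in Section 2, an agent's weights on the $d$ attributes sum to one. Adding the same number to all attributes of an arm therefore changes its value equally for everyone. We call this a change of *quality*, and call the attribute vector modulo such changes the arm's *profile*. Profiles determine who likes an arm most, and qualities determine whether that is enough to give it a niche. Our main theorem is the following.

**Theorem 1** *Assume Gaussian noise, weights whose density on the simplex is bounded above and below, and fixed, pairwise distinct profiles. Let $k\in\{1,\dots,d-1\}$ be the niche dimension of the profiles, defined in Section 2. For all sufficiently large $T$ and all $B\ge0$, the smallest worst-case expected regret over qualities that is achievable with expected payments at most $B$ is*
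$$\Theta\left(T^{1/(k+2)}+\frac{T}{(1+B)^{k+1}}\right).$$
*For almost all profiles, this is $\Theta(T^{1/(d+1)}+T/(1+B)^d)$.*

The policy attaining the bound is a bonus that expires after a fixed number of samples. This idea, and its analysis through the largest underestimate, come from MOSS (Audibert and Bubeck, 2009). Separating large from small mistakes under a margin condition is also standard; in selective sampling, it gives regret $\tilde O(T^{1/3})$ for a linear margin (Dekel et al., 2012). Near-ties have linear mass here in every dimension, so exponents below $1/3$ require a further argument. Our payment lower bound uses an event on which a good arm is unlucky while its rivals are not, as Banihashem et al. (2023) do for identical unpaid agents.

## 2. Preliminaries

There are $N\ge2$ arms with unknown attribute vectors $\mu_i\in\mathbb R^d$, where $d\ge2$. Each pull of arm $i$ publicly reveals $\mu_i$ plus independent standard Gaussian noise. (Other variances amount to a change of units.) Every arm starts with one free sample.

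We draw each arm's sequence of samples in advance and call it the arm's *tape*. Let $\hat\mu_i(n)$ be the mean of its first $n$ samples, and let $\varepsilon_i(n)=\|\hat\mu_i(n)-\mu_i\|_\infty$. Let $n_{t,i}\le t$ be the number of samples of arm $i$ at the start of round $t$.

In round $t$, the principal offers payments $c_{t,i}\ge0$. An agent arrives with a private *type* $\theta_t\sim f$, independent of the tapes and the past. He pulls an arm $i_t$ maximizing $c_{t,i}+\theta_t\cdot\hat\mu_i(n_{t,i})$, with ties going to a larger payment. The round's regret is $r_t=\max_i\theta_t\cdot\mu_i-\theta_t\cdot\mu_{i_t}$, and its payment is $c_t=c_{t,i_t}$. Their sums over $T$ rounds are $R_T$ and $C_T$.

Except in Theorem 6, we make two assumptions.

**Assumption 1 (Smooth Tastes)** *Types lie in $\Theta=\{\theta\ge0:\sum_\ell\theta_\ell=1\}$. With respect to $(d-1)$-dimensional volume, $f$ has a density between two positive constants.*

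Fix profiles $h=(h_1,\dots,h_N)$, represented by vectors in $\mathbb R^d$. Let $\mathbf 1$ be the all-ones vector. Our class of instances is
$$\mathcal M_\rho(h)=\{\mu:\ \mu_i=h_i'+q_i\mathbf 1,\ \ \|h'_i-h_i\|\le\rho,\ \ q_i\in\mathbb R\}.$$
Arms in this class may have any share of the population, including zero.

A *certificate* is an identity
$$h_i=\sum_{j\ne i}\lambda_jh_j-s+a\mathbf 1,$$
where $\lambda$ is a probability vector, $s\in\mathbb R^d_{\ge0}$ and $a\in\mathbb R$. It says that, up to quality, arm $i$ is a mixture of other arms with some attributes lowered. Its *order* is the total number of nonzero entries of $\lambda$ and $s$, minus one. The *niche dimension* $k$ is the smallest order of a certificate for any arm.

Taking one arm $j$ and letting $a$ be the largest entry of $h_i-h_j$ shows that $k\le d-1$. A certificate of smaller order places $h_i$ in one of finitely many proper affine subspaces determined by the other profiles. Hence $k=d-1$ for almost all $h$. Each value $1\le k\le d-1$ occurs, for example with the two profiles $-(1,2,\dots,k,0,\dots,0)$ and $0$.

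**Assumption 2 (Distinct Profiles)** *No difference $h_i-h_j$ with $i\ne j$ is a multiple of $\mathbf 1$. Equivalently, $k\ge1$.*

The *advantage* of arm $i$ for type $\theta$, and its largest advantage, are
$$g_i(\theta)=\theta\cdot\mu_i-\max_{j\ne i}\theta\cdot\mu_j,\qquad \Delta_i=\max_{\theta\in\Theta}g_i(\theta).$$
The function $g_i$ is concave, and $\Delta_i$ may have either sign.

**Roles of parameters:** We track $T$ and the budget. Constants, including $c,C>0$, may depend on $N,d,f$ and $h$. They never depend on the qualities, and hence not on $p$.

## 3. Overview of Results and Discussion

Algorithm 1, given in Section 4, has one parameter $\beta\ge1$.

**Theorem 2** *There is $\rho>0$ such that, for all $\mu\in\mathcal M_\rho(h)$ and all $T$, Algorithm 1 pays at most $4N\beta$ on every sample path and has expected regret $O(\beta+T/\beta^{k+1})$.*

Two lower bounds match this guarantee. The first is due to lack of money, and the second to lack of information.

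**Theorem 3** *For every $B\ge0$, there is $\mu\in\mathcal M_0(h)$ such that, for all $T\ge C(1+B)^{k+2}$, any payments with $\mathbb E[C_T]\le B$ give $\mathbb E[R_T]=\Omega(T/(1+B)^{k+1})$. This holds even if the principal knows $\mu$, the tapes and all types in advance.*

**Theorem 4** *For all sufficiently large $T$, every policy has expected regret $\Omega(T^{1/(k+2)})$ on some $\mu\in\mathcal M_0(h)$. This holds even if the principal knows $h$, sees the current type and chooses the arm herself.*

**Proof of Theorem 1.** If $B\ge4N$, apply Theorem 2 with $\beta=\min(B/(4N),T^{1/(k+2)})$. Otherwise, pay nothing. Then $r_t\le2\max_i\sup_n\varepsilon_i(n)$, which has bounded expectation by (1) below, so the regret is $O(T)$.

The lower bound combines Theorems 3 and 4. When $T<C(1+B)^{k+2}$, we have $T/(1+B)^{k+1}=O(T^{1/(k+2)})$, and Theorem 4 alone suffices. ∎

The exponents have a simple interpretation. An arm with largest advantage $\Delta$ can have a share of order $\Delta^k$, so losing it costs $T\Delta^{k+1}$. Establishing it takes $\Delta^{-2}$ samples. Nearly indifferent agents supply these at a price of $\Delta$ each, for a total of $1/\Delta$. A budget $B$ thus protects arms down to $\Delta\approx1/B$, and the two costs balance at $\Delta=T^{-1/(k+2)}$.

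This reasoning requires payments that attract only the nearly indifferent. Call a policy *forcing* if in each round, without seeing the type, it either offers nothing or offers payments under which all types pull the same arm. The main algorithm of Chen et al. (2018) is forcing, as are its discrete-preference and known-$p$ versions. No choice of when to pay makes such a policy optimal.

**Theorem 5** *For all sufficiently large $T$, a forcing policy with $\mathbb E[C_T]\le B$ on $\mathcal M_0(h)$ has, on some instance in that class, expected regret*
$$\Omega\big(T^{2/(k+3)}+T/(1+B)^{(k+1)/2}\big).$$

Finally, we give the answer under the assumptions of Chen et al. themselves.

**Theorem 6** *In place of Assumptions 1 and 2, assume that types lie in $[0,D]^d$ and that the noise is sub-Gaussian. Assume also that an agent's two best arms are within $z$ of each other with probability at most $Lz$, for all $z\le\hat z$. Then a budget $B$ suffices for expected regret $O(T^{1/3}+T/(1+B)^2)$, with constants depending only on $N,d,D,L,\hat z$ and the noise level.*

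*For large $T$, this is optimal already for $N=d=L=2$ and instances in which each arm is best for a positive fraction of the agents. On those instances, forcing policies have worst-case regret $\Omega(\sqrt T+T/(1+B))$.*

## 4. Main Algorithm and Analysis

The algorithm attaches a coupon to each of an arm's first $\beta^2$ pulls. It uses neither $f$, nor $h$, nor the observed outcomes.

> **Algorithm 1: Early-User Coupons**
>
> Set $b(n)=\beta^{1/2}n^{-3/4}$ for $n\le\beta^2$, and $b(n)=0$ for $n>\beta^2$.
>
> In each round $t$, offer $c_{t,i}=b(n_{t,i})$ for every arm $i$.

The coupons ensure that no arm is undervalued by much more than $1/\beta$. An arm with $\Delta_i$ below this level may be lost, but it matters to few agents. Every other arm has a core of agents who keep sampling it. Concavity of $g_i$ implies that these agents arrive much more often than those who are close to indifferent about the arm.

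### 4.1. General Lemmas

The lemmas of this section are proved in the appendix. The first two describe the geometry of a niche.

**Lemma 7** *There are $\rho,\kappa>0$ such that $f\{g_i\ge\Delta_i-z\}\le\kappa z^k$ for all $\mu\in\mathcal M_\rho(h)$, all arms $i$ and all $z>0$.*

**Lemma 8** *For every $\mu$ and $0<y\le\Delta_i/2$, we have $f\{|g_i|\le y\}\le C\,(y/\Delta_i)\,f\{g_i\ge\Delta_i/2\}$.*

If $S_n$ is the sum of $n$ noise terms in one coordinate, then $\exp(\pm xS_n-nx^2/2)$ is a supermartingale. Ville's maximal inequality therefore gives, for all $m,x>0$,
$$\Pr[\varepsilon_i(n)\ge x\text{ for some }n\ge m]\le2d\,e^{-mx^2/2}.\tag{1}$$

Let $x_i(n)=\varepsilon_i(n)+b(n)$. Let $\ell_i(z)$ be the last $n$ with $x_i(n)\ge z$, or $0$ if there is none. Define
$$\Lambda(z)=\sum_i\ell_i(z),\qquad U=\max\Big(1/\beta,\ \max_i\sup_n\big(\varepsilon_i(n)-b(n)\big)\Big).$$
These quantities depend only on the tapes, so they are independent of the types.

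**Lemma 9** *For each fixed $r\ge1$, $\mathbb E[U^r]=O(\beta^{-r})$. For all $z>0$, $\mathbb E[\Lambda(z)]\le C(z^{-2}+\beta^{2/3}z^{-4/3})$.*

### 4.2. Bounding the Total Payment

Each arm is pulled at most once at each sample count. Hence
$$C_T\le N\beta^{1/2}\sum_{n\le\beta^2}n^{-3/4}\le4N\beta .$$

### 4.3. Bounding the Total Regret

**Proof of Theorem 2.** Suppose that agent $t$ pulls arm $j$, and that $i^*$ is his best arm. Since $\|\theta_t\|_1\le1$, his choice implies
$$r_t\le x_j(n_{t,j})+\varepsilon_{i^*}(n_{t,i^*})-b(n_{t,i^*})\le x_j(n_{t,j})+\min\big(U,\,x_{i^*}(n_{t,i^*})\big).\tag{2}$$

Let $z$ range over $\{2^m/\beta:m\in\mathbb Z\}$. A round has *scale* $z$ if $2z<r_t\le4z$. By Lemma 9,
$$\sum_{z\ge1/\beta}z\,\mathbb E[\Lambda(z)]=O(\beta),\qquad z^2\,\mathbb E[\Lambda(z)]\le C\ \text{ for }z<1/\beta.\tag{3}$$

*Large mistakes.* In a round of scale $z\ge U$, (2) gives $x_j(n_{t,j})>z$, so $n_{t,j}\le\ell_j(z)$. There are at most $\Lambda(z)$ such rounds. By (3), their expected regret over all scales is $O(\beta)$.

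In a round of scale $z<U$, (2) shows that some $i\in\{j,i^*\}$ has $x_i(n_{t,i})>z$. Charge the round to this arm. Since $g_j(\theta_t)=-r_t$ and $0\le g_{i^*}(\theta_t)\le r_t$, a round charged to $i$ satisfies
$$|g_i(\theta_t)|\le4z\quad\text{and}\quad n_{t,i}\le\ell_i(z).\tag{4}$$
We now fix $i$, condition on the tapes, and distinguish two cases.

*Arms with $\Delta_i<8U$.* A charged round has regret at most $4U$, and its type satisfies $g_i\ge-4U\ge\Delta_i-12U$. By Lemma 7, the conditional expected charge is at most $4U\cdot T\kappa(12U)^k$. By Lemma 9, this has expectation $O(T/\beta^{k+1})$.

*Arms with $\Delta_i\ge8U$.* Call $F=\{g_i\ge\Delta_i/2\}$ the *core* of arm $i$, and fix a scale $z<U$. We claim that if $n_{t,i}\le\ell_i(z)$, then fewer than $\Lambda(z)$ core agents arrived before round $t$.

Consider one such earlier agent. If he pulled $i$, he did so at a count below $n_{t,i}$. If he pulled $j\ne i$, his regret was at least $4U$. By (2), the count $n$ of arm $j$ then satisfied $x_j(n)\ge3U>z$. In both cases, he used a pair $(j,n)$ with $n\le\ell_j(z)$. There are $\Lambda(z)$ such pairs, each is used at most once, and $(i,n_{t,i})$ is still unused. This proves the claim.

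By (4), the rounds of scale $z$ charged to $i$ are therefore arrivals in $\{|g_i|\le4z\}$ that occur no later than the $\Lambda(z)$-th core arrival. By Wald's identity, their conditional expected number is at most
$$f\{|g_i|\le4z\}\cdot\min\big(T,\ \Lambda(z)/f(F)\big).$$
Lemma 8 applies because $4z\le\Delta_i/2$, and Lemma 7 gives $f(F)\le\kappa\Delta_i^k$. So the conditional expected regret of these rounds is at most
$$C\min\big(Tz^2\Delta_i^{k-1},\ z^2\Lambda(z)/\Delta_i\big).\tag{5}$$

We take expectations in (5) and sum over all $z\le\Delta_i/8$. By (3), the scales $z\ge1/\beta$ contribute $O(\beta)$. For $z<1/\beta$, we use (3) and bound the minimum by a weighted geometric mean:
$$C\min\big(Tz^2\Delta_i^{k-1},\,\Delta_i^{-1}\big)\le C\big(Tz^2\Delta_i^{k-1}\big)^{\frac1{k+2}}\Delta_i^{-\frac{k+1}{k+2}}=C\,T^{\frac1{k+2}}\Big(\frac z{\Delta_i}\Big)^{\frac2{k+2}}.$$
These terms sum to $O(T^{1/(k+2)})$, whatever the value of $\Delta_i$.

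Altogether, $\mathbb E[R_T]=O(\beta+T/\beta^{k+1}+T^{1/(k+2)})$. The third term is a weighted geometric mean of the first two, and can be dropped. ∎

The proof applies to any fixed block of $T$ consecutive rounds, regardless of earlier play, so the horizon need not be known. For fixed $0<a\le1/(k+2)$, use $\beta=2^{am}$ in rounds $[2^m,2^{m+1})$. This gives payments $O(T^a)$ and regret $O(T^{1-a(k+1)})$ for all $T$ simultaneously.

## 5. Lower Bounds

### 5.1. The Instances

Take a certificate of order $k$, say for arm 1. Let $J$ and $S$ be the supports of $\lambda$ and $s$. Since $|S|\le k<d$, there is a type $\theta^0$ whose zero coordinates are exactly those in $S$.

For $\Delta\ge0$, define $\mu^\Delta\in\mathcal M_0(h)$ by choosing the qualities as follows:

- For $j\in J$, set $\theta^0\cdot\mu_j=0$.
- Set $\theta^0\cdot\mu_1=\Delta$.
- Make every remaining arm worse than the best arm of $J$ by at least 1, for all types.

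Then $\mu_1=\sum_j\lambda_j\mu_j-s+\Delta\mathbf 1$. Hence $g_1=\Delta-G$, where
$$G(\theta)=\max_{j\in J}\theta\cdot\mu_j-\sum_{j\in J}\lambda_j\,\theta\cdot\mu_j+s\cdot\theta .$$
The function $G$ is convex, nonnegative, independent of $\Delta$, and zero at $\theta^0$. The next lemma is proved in Appendix D.

**Lemma 10** *There are $c_0,\gamma,\Delta_0\in(0,1/2]$ with the following properties.*

1. *For $0<z\le1$, we have $c_0z^k\le f\{G\le z\}\le\kappa z^k$.*
2. *Each $j\in J$ has a set of types $\Theta_j$ with $f(\Theta_j)\ge\gamma$, on which $g_j\ge\gamma$ for all $\Delta\le\Delta_0$.*

### 5.2. The Cost of Keeping a Niche Arm

With constant probability, arm 1 looks worse than its rivals to every type for about $\Delta^{-2}$ consecutive samples. The principal might hope to get through this stretch for free, by keeping a rival undersampled and underestimated. The next lemma shows that this is expensive too, because she would have to pay off the agents who strongly prefer that rival.

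**Lemma 11** *There are $\pi,C_1>0$ such that the following holds for all sufficiently small $\Delta>0$ and all $T\ge C_1\Delta^{-(k+2)}$. Let $n=\lceil\Delta^{-2}\rceil$. Under $\mu^\Delta$, there is an event of probability at least $\pi$, determined by the tapes and types, on which every sequence of payments leads to one of three outcomes by round $T$:*

*(a) At least $\gamma n/8$ rounds have both payment at least $\gamma/3$ and regret at least $\gamma$.*

*(b) In at least $n$ rounds, arm 1 is pulled although, for every $\theta\in\Theta$,*
$$\max_{j\in J}\theta\cdot\hat\mu_j(n_{t,j})-\theta\cdot\hat\mu_1(n_{t,1})\ge G(\theta)+\Delta.$$

*(c) $R_T\ge cT\Delta^{k+1}$.*

**Proof** Let $W=Tf\{G\le\Delta/2\}$. By Lemma 10, we can choose $C_1$ so that $W\ge8n$. For a constant $A$, consider four events.

- $\mathcal E_1$: For all $j\in J$, we have $\varepsilon_j(m)<\gamma/3$ for all $m\ge1$, and $\varepsilon_j(m)\le A\Delta$ for all $m\ge\gamma n/4$.
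- $\mathcal E_2$: For $n\le m<2n$, every coordinate of $\hat\mu_1(m)-\mu_1$ is at most $-(A+2)\Delta$.
- $\mathcal E_3$: At most $\gamma n/8$ pairs $(i,m)$ have $\varepsilon_i(m)\ge\gamma/3$.
- $\mathcal E_4$: Each $\Theta_j$ contains at least $\gamma n/2$ of the first $n-1$ types, and at least $W/2$ of the first $T$ types have $G\le\Delta/2$.

We first bound their probability. For any $\eta>0$, a standard Gaussian walk satisfies $|S_m|<\eta m$ for all $m\ge1$ with positive probability. Indeed, by the strong law there is $m_0$ such that, with probability at least $1/2$, $|S_m-S_{m_0}|<\eta m/2$ for all $m>m_0$. Independently, the first $m_0$ increments all have size less than $\eta/2$ with positive probability.

Thus the first condition of $\mathcal E_1$ has a constant probability $2\pi_1>0$. By (1), the second fails with probability at most $2dNe^{-\gamma A^2/8}$. Fix $A$ so that this is at most $\pi_1$.

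Since $\Delta m\le3\sqrt n$ for $m<2n$, the event $\mathcal E_2$ holds if each coordinate walk of arm 1 satisfies
$$S_n\le-(3A+8)\sqrt n\qquad\text{and}\qquad\max_{n\le m<2n}(S_m-S_n)\le2\sqrt n.$$
These conditions are independent. The first has constant probability, and the second has probability at least $3/4$ by Kolmogorov's inequality. So $\Pr[\mathcal E_2]\ge\pi_2$ for a constant $\pi_2>0$, and $\mathcal E_2$ is independent of $\mathcal E_1$.

The event $\mathcal E_3$ fails with probability $O(1/n)$, by (1) and Markov's inequality. So does $\mathcal E_4$, by Chebyshev's inequality. For small $\Delta$, all four events therefore hold with probability at least $\pi=\pi_1\pi_2/2$.

Now assume that they hold and that (a) fails. An agent in $\Theta_j$ who pulls $i\ne j$ has regret at least $\gamma$, and his choice implies
$$c_t+\varepsilon_i(n_{t,i})+\varepsilon_j(n_{t,j})\ge\gamma.$$
By $\mathcal E_1$, either $c_t\ge\gamma/3$ or $\varepsilon_i(n_{t,i})\ge\gamma/3$. By $\mathcal E_3$ and the failure of (a), there are at most $\gamma n/4$ such agents. By $\mathcal E_4$, every $j\in J$ thus has at least $\gamma n/4$ samples from round $n$ on, and so has error at most $A\Delta$.

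Suppose that arm 1 is pulled at least $2n-1$ times. Then it is pulled at each count $m\in[n,2n)$, always in round $n$ or later. By $\mathcal E_2$, the difference in (b) is then at least
$$(G(\theta)-\Delta)-A\Delta+(A+2)\Delta=G(\theta)+\Delta,$$
so (b) holds. Otherwise, at least $W/2-2n\ge W/4$ agents with $g_1\ge\Delta/2$ pull another arm. Then $R_T\ge W\Delta/8$, which gives (c). ∎

**Proof of Theorem 3.** Each round in (b) costs at least $\Delta$. So both (a) and (b) imply $C_T\ge c_1/\Delta$, where $c_1=\gamma^2/24$. Take $\Delta=c_2/(1+B)$ for a sufficiently small constant $c_2\le\pi c_1/2$. By Markov's inequality, (a) or (b) occurs with probability at most $\pi/2$. Hence (c) has probability at least $\pi/2$. Nothing was assumed about how the payments are chosen. ∎

**Proof of Theorem 5.** Under a forcing policy, every round in (b) forces arm 1. Its payment is therefore at least $\max G$, a positive constant. So (a) and (b) both imply $C_T\ge cn$. Take $\Delta=c_3(1+B)^{-1/2}$ for a small constant $c_3$. As before, we obtain
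$$\mathbb E[R_T]=\Omega(T\Delta^{k+1})=\Omega\big(T/(1+B)^{(k+1)/2}\big),$$
provided that $T\ge C_1\Delta^{-(k+2)}$. If this condition fails, then $T\Delta^{k+1}=O(T^{1/(k+2)})$, and the next bound is stronger.

A round that forces arm 1 has conditional expected regret at least $\gamma^2$, because the unseen type lies in a given $\Theta_j$ with probability at least $\gamma$. Thus $\mathbb E[R_T]\ge\gamma^2n\Pr[(b)]$. Outcomes (a) and (c) bound the regret directly, and one of the three outcomes has probability at least $\pi/3$. Hence $\mathbb E[R_T]\ge c\min(\Delta^{-2},T\Delta^{k+1})$ for every $\Delta$ allowed by Lemma 11. For large $T$, we may take $\Delta=T^{-1/(k+3)}$. ∎

### 5.3. The Cost of Locating a Niche

**Proof of Theorem 4.** Let $\Delta=T^{-1/(k+2)}$, so that $T\Delta^k=\Delta^{-2}$. Fix a constant $A>3$ with $c_0(A-1)^k\ge2^k\kappa+1$, and let $T$ be large enough that $A\Delta\le\Delta_0$. Let $P$ and $P'$ be the laws of the history under $\mu^\Delta$ and $\mu^{A\Delta}$, and let $R$ and $R'$ be the corresponding expected regrets. We may assume that $R\le1/\Delta$.

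Under $P$, a pull of arm 1 by a type with $G>2\Delta$ has regret more than $\Delta$. So the expected number of samples of arm 1 is at most
$$1+T\kappa(2\Delta)^k+R/\Delta=O(\Delta^{-2}).$$
The instances differ only in arm 1, each of whose samples contributes divergence $d(A-1)^2\Delta^2/2$. By the chain rule, $\mathrm{KL}(P\|P')\le C$.

By Lemma 10, the set $Q=\{2\Delta<G\le(A-1)\Delta\}$ has mass at least $\Delta^k$. By Chebyshev's inequality, at least $\Delta^{-2}/2$ agents lie in $Q$, except with probability $4\Delta^2$. On $Q$, we have $g_1\le-\Delta$ in the first instance and $g_1\ge\Delta$ in the second.

Let $H$ be the event that at least $\Delta^{-2}/4$ agents in $Q$ pull arm 1. Then
$$R+R'\ge\frac{P(H)+P'(H^c)-4\Delta^2}{4\Delta}.$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P(H)+P'(H^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. So $R+R'=\Omega(1/\Delta)$ for large $T$. ∎

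### 5.4. The Assumptions of Chen, Frazier and Kempe

**Proof of Theorem 6.** Choose units so that $\|\theta\|_1\le1$ and the noise has variance proxy 1. Replace $L$ by $\max(L,1/\hat z)$, so that the bound on near-ties holds for all $z$.

Inequalities (1)–(3) and Lemma 9 use only this normalization and sub-Gaussianity. So the large mistakes of Algorithm 1 again contribute $O(\beta)$. Any other mistake has regret less than $4U$, and is made by an agent whose two best arms are within $4U$ of each other. Such mistakes contribute at most $16LT\,\mathbb E[U^2]=O(T/\beta^2)$. Now choose the policy as in the proof of Theorem 1, with $k=1$.

For the lower bounds, let $\theta=(1-u,u)$ with $u$ uniform on $[0,1]$, and let
$$\mu_1=(\Delta,\Delta-1),\qquad\mu_2=(0,0).$$
These are the instances $\mu^\Delta$ for a pair of profiles with $k=1$, and $g_1=\Delta-u$. For $0<\Delta\le1/2$, they have $p=\Delta>0$ and satisfy the near-tie condition with $L=2$. The proofs of Theorems 3–5 use only these instances. ∎

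## 6. Conclusion

Without a lower bound on the arms' shares, heterogeneity no longer gives bounded payments and polylogarithmic regret. For smooth tastes on the simplex and almost all profiles, it gives regret and payments of order $T^{1/(d+1)}$, and smaller budgets $B\ge1$ give regret of order $T/B^d$. Neither rate can be improved.

Several questions remain. We have not optimized the dependence on $N$ and $d$, and the constants must deteriorate near profiles of smaller niche dimension. Our lower bounds do not cover identical profiles. Finally, Theorem 3 uses the fact that all types have weights of the same total size. Agents with $\theta$ near zero explore for very little, and a population containing many of them may have a different tradeoff.

## Appendix A. Proof of Lemma 7

Fix an arm $i$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\mathbf e_\ell$ be the coordinate vectors. For a probability vector $\lambda$ on the other arms, put
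$$w=\mu_i-\sum_j\lambda_j\mu_j,\qquad s=\big(\max_\ell w_\ell\big)\mathbf 1-w\ge0.$$
Consider the vectors
$$\lambda_j\Pi(\mu_i-\mu_j)\quad(j\ne i),\qquad s_\ell\,\Pi\mathbf e_\ell\quad(1\le\ell\le d).\tag{6}$$
They sum to zero, do not depend on the qualities, and are continuous in $\lambda$ and the profiles $h'$.

We claim that for $h'=h$, their rank $r$ is at least $k$. Take the lifted vectors $(\Pi(h_i-h_j),1)$ with $\lambda_j>0$ and $(\Pi\mathbf e_\ell,0)$ with $s_\ell>0$. They span a space of dimension at most $r+1$, and their cone contains $(0,1)$. By Carathéodory's theorem for cones, $(0,1)$ is a nonnegative combination of at most $r+1$ of them. This combination is a certificate of order at most $r$, so $r\ge k$.

The largest $k$-dimensional volume of a parallelepiped spanned by $k$ of the vectors (6) is thus positive at $h'=h$, for every $\lambda$. By continuity and compactness, it is at least some $v>0$ for all $i$, all $\lambda$ and all $\mu\in\mathcal M_\rho(h)$, provided that $\rho$ is small.

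Now fix such a $\mu$. By the minimax theorem, $\Delta_i=\min_\lambda\max_\ell w_\ell$. Take a minimizing $\lambda$, and put $A_j(\theta)=\theta\cdot(\mu_i-\mu_j)-\Delta_i$. On $\Theta$,
$$\sum_j\lambda_jA_j(\theta)+\sum_\ell s_\ell\theta_\ell=0.$$
If $g_i(\theta)\ge\Delta_i-z$, then every $A_j(\theta)\ge-z$. The negative terms in the identity then total at least $-z$, so every term has absolute value at most $z$.

These terms are affine functions on $\Theta$ whose gradients are the vectors (6). Choose $k$ of them spanning volume at least $v$. The projection of $\{g_i\ge\Delta_i-z\}$ onto their span has volume at most $(2z)^k/v$, and its fibers have diameter at most $\sqrt2$. The upper bound on the density completes the proof. ∎

## Appendix B. Proof of Lemma 8

Write $\Delta=\Delta_i$ and $V(a)=\operatorname{vol}\{\theta\in\Theta:g_i(\theta)\ge\Delta-a\}$. Let $0<a\le a'$. By concavity, contracting toward a maximizer of $g_i$ by the factor $a/a'$ maps the set for $a'$ into the set for $a$. Hence $V(a)\ge(a/a')^{d-1}V(a')$.

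Take $a'=\Delta+y$ and let $a$ increase to $\Delta-y$. This gives
$$\operatorname{vol}\{|g_i|\le y\}\le\Big(1-\Big(\frac{\Delta-y}{\Delta+y}\Big)^{d-1}\Big)V(\Delta+y)\le\frac{2(d-1)y}{\Delta}\cdot3^{d-1}\,V(\Delta/2).$$
Assumption 1 converts volumes into probabilities. ∎

## Appendix C. Proof of Lemma 9

Let $u\ge1$ and $m=\beta^2/u$. If $U>u/\beta$, then $\varepsilon_i(n)>b(n)+u/\beta$ for some $i$ and $n$. Fix $i$. By (1), the probability that this happens for some $n\ge m$ is at most $2de^{-u/2}$.

For $j\ge0$ and $n\in[m2^{-j-1},m2^{-j})$, we have $b(n)\ge(u2^j)^{3/4}/\beta$. By (1), this range contributes probability at most $2d\exp(-\sqrt{u2^j}/4)$. Summing over $j$ and $i$ gives $\Pr[U>u/\beta]\le Ce^{-\sqrt u/4}$, which proves the moment bound.

If $x_i(n)\ge z$, then $\varepsilon_i(n)\ge z/2$ or $b(n)\ge z/2$. By (1), the last $n$ of the first kind has expectation at most $\sum_{m\ge1}2de^{-mz^2/8}\le16d/z^2$. Every $n$ of the second kind is at most $2^{4/3}\beta^{2/3}z^{-4/3}$. Summing over the arms bounds $\mathbb E[\Lambda(z)]$. ∎

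## Appendix D. Proof of Lemma 10

The upper bound in part 1 is Lemma 7. For the lower bound, let $Z$ be the set of types that vanish on $S$ and value all arms of $J$ equally. Then $G=0$ on $Z$. This set is cut from a face of dimension $d-1-|S|$ by $|J|-1$ linear equations, and contains the relative interior point $\theta^0$ of that face. So its dimension is at least $d-1-k$.

For small $z$, choose at least $cz^{-(d-1-k)}$ points $x\in Z$ at pairwise distance more than $4z$. The sets $(1-z)x+z\Theta$ are disjoint subsets of $\Theta$, of total volume at least $c'z^k$. By convexity, $G\le z\max G$ on each of them. Rescaling $z$ and adjusting the constant proves part 1.

For part 2, we first show that at $\Delta=0$, each $j\in J$ has $g_j(\theta)>0$ for some $\theta$. If $J=\{j\}$, then $S\ne\emptyset$ because $k\ge1$, and any $\theta$ with $s\cdot\theta>0$ works.

Let $|J|\ge2$, and suppose that no type strictly prefers $j$ to all other arms of $J$. By the minimax theorem,
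$$\mu_j=\sum_{j'\in J\setminus\{j\}}\lambda'_{j'}\mu_{j'}-s'$$
for a probability vector $\lambda'$ and some $s'\ge0$. Taking the inner product with $\theta^0$ shows that $s'$ is supported in $S$. This is a certificate of order at most $k-1$, a contradiction.

So some type strictly prefers $j$ within $J$. Since $\lambda_j<1$, that type has $G>0$, and also strictly prefers $j$ to arm 1. The remaining arms are worse by construction.

By continuity, $g_j$ exceeds a positive constant on a set of positive mass. Raising $\Delta$ lowers $g_j$ by at most $\Delta$, which proves part 2. ∎
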